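# Time to Detect Dependence in Slice Sampling of Product Multinomial Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Dunson and Xing (2009) test independence of $p$ categorical variables by running a slice sampler for a Dirichlet process mixture and recording how often one class carries nearly all the weight. We study how long this computation takes under their default base measure. Suppose that each variable has $d$ levels, a fixed number of the variables are dependent, and the rest are uniform noise, as in their simulation. For sample sizes $p\log p\ll n\le e^{o(p)}$ and a small enough test tolerance, the exact posterior rejects independence. Started from one class, the sampler accepts independence in every one of its first $(p/\log n)^{\{1-o(1)\}(d-1)p/2}$ sweeps. This holds with a fixed or gamma distributed precision, and neither blocking the weights nor adding label-switching moves removes it. For fixed precision, small tolerance and polynomial $n$, we prove a matching upper bound, so the first rejection takes $p^{\{1+o(1)\}(d-1)p/2}$ sweeps. Starting from a fixed number of equal random classes causes the opposite error. When $n\gg p\log n$, independent data are then declared dependent for at least a constant multiple of $n^2/(p\log n)$ sweeps.

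**Keywords:** Dirichlet process; Latent class; Metastability; Mixing time; Product multinomial; Slice sampler; Test of independence.

## 1. INTRODUCTION

This article asks how much computation is needed to carry out a nonparametric Bayes test of independence for many categorical variables. The motivating problem is the analysis of long nucleotide sequences in which only a few positions are dependent. Dunson and Xing (2009) modeled such data with a Dirichlet process mixture of product multinomials. They proved full support and posterior consistency, and estimated a Bayes factor for independence using the slice sampler of Walker (2007). After obtaining good results with 20 positions, they suggested that the approach should extend to many more whenever a few latent classes describe the dependence. We show that, in a larger version of their simulation, the posterior does extend in this way, while the running time of the sampler from a one-class start is superexponential.

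Mixing problems for these samplers have mostly been documented empirically. Papaspiliopoulos (2008) and Kalli, Griffin, and Walker (2011) proposed updating the weights and slice variables jointly, because the two are strongly dependent. Hastie, Liverani, and Richardson (2015) studied mixtures with categorical kernels, observed that classes are hard to split, and advised starting with many. Similar difficulties motivated the split–merge moves of Jain and Neal (2004).

The theory closest to our problem is that of Franzolini and Gaffi (2026). They bound the work in one sweep of a Dirichlet process slice sampler, which leaves open the number of sweeps. For finite mixtures, Tosh and Dasgupta (2014) constructed Gaussian examples on which Gibbs sampling is exponentially slow, and Ascolani and Zanella (2025) described the diffusive motion of class sizes under a marginal Gibbs sampler. Woodard and Rosenthal (2013) proved slow convergence for a motif discovery sampler when several motifs compete. Chandra, Canale, and Dunson (2023) showed that the posterior partition can itself degenerate when the dimension grows at a fixed sample size. In our setting the data are drawn from a correctly specified model, and the sample is large enough for the posterior test to be correct.

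Our main results give the leading term, including its constant, of the logarithm of the time to first rejection. We know of no earlier result of this precision for a Dirichlet process sampler. The lower bound applies however the weights, atoms, labels and precision are updated, so it limits a whole family of possible improvements. The proofs use the bottleneck and multicommodity flow methods (Sinclair 1992), guided by the picture of nucleation in statistical physics (Bovier and den Hollander 2015). A separate bound for dispersed starting values adapts the forward–backward martingale decomposition of Lyons and Zheng (1988).

Section 2 defines the model and samplers. Section 3 treats a start from one class, and Section 4 a start from several. Section 5 discusses the scope of the results. Proofs are in the appendices.

## 2. MODEL AND POSTERIOR COMPUTATION

### 2.1 Mixture of Product Multinomials

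The data are $\mathbf X=(\mathbf x_1,\ldots,\mathbf x_n)$, with $\mathbf x_i\in\{1,\ldots,d\}^p$ and $d\ge2$ fixed. An *atom* $\theta=(\theta_{jl})$ consists of $p$ probability vectors of length $d$. It has $D=(d-1)p$ free parameters and defines the product distribution $\Psi_\theta(\mathbf x)=\prod_j\theta_{jx_j}$. Under the base measure $P_0$, the $p$ vectors are independent and uniform on the simplex. The model is

$$
\mathbf x_i\mid z_i\sim\Psi_{\psi_{z_i}},\qquad \Pr(z_i=h\mid \mathbf V)=\nu_h=V_h\prod_{l<h}(1-V_l),
$$

with independent $V_h\sim\text{beta}(1,\alpha)$ and $\psi_h\sim P_0$. The precision $\alpha$ is either fixed or has a fixed $\text{gamma}(a_\alpha,b_\alpha)$ prior.

Let $n_h$ be the size of class $h$. Write $n_{\ge h}=\sum_{l\ge h}n_l$, $n_{>h}=n_{\ge h+1}$ and $k^*=\max_i z_i$. Given $\mathbf z$ and $\alpha$, the $V_h$ are independent $\text{beta}(1+n_h,\alpha+n_{>h})$ variables. Integrating them out gives

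$$
\Pr(\mathbf z\mid\alpha)=\frac{\Gamma(\alpha)}{\Gamma(\alpha+n)}\prod_{h\ge1}\frac{\alpha\,n_h!}{\alpha+n_{\ge h}}. \tag{1}
$$

### 2.2 Slice Samplers and the Test

Let $\Pi$ denote the posterior augmented by slice variables $\mathbf u$. It is proportional to the prior of $(\alpha,\mathbf V,\boldsymbol\psi)$ times $\prod_i1(0<u_i<\nu_{z_i})\Psi_{\psi_{z_i}}(\mathbf x_i)$. A sweep of the *original sampler* makes the following conditional draws from $\Pi$.

1. Draw each $u_i$ uniformly on $(0,\nu_{z_i})$.
2. Draw the atoms given $\mathbf z$. Empty classes receive draws from $P_0$.
3. For $h=1,\ldots,k^*$ in turn, draw $V_h$ from its prior restricted to the interval on which $u_i<\nu_{z_i}$ for all $i$. Draw the remaining $V_h$ from the prior.
4. Draw each $z_i$ with probabilities proportional to $1(u_i<\nu_h)\Psi_{\psi_h}(\mathbf x_i)$.
5. If $\alpha$ is random, draw it together with $(V_h)_{h>k^*}$, given the other variables.

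An implementation generates only the finitely many components that Step 4 requires. The *blocked sampler* replaces Steps 1 and 3 by a joint draw of $(\mathbf V,\mathbf u)$ given $(\mathbf z,\alpha)$. This is the improvement mentioned by Dunson and Xing (2009, Section 3.1).

More generally, a *slice allocation sampler* is one whose sweep consists of Step 4, preceded and followed by arbitrary $\Pi$-invariant transitions that leave the partition of the subjects unchanged. This class contains both samplers above, with or without the label-switching moves of Papaspiliopoulos and Roberts (2008).

Put $\nu^*=\max_{h\le k^*}\nu_h$. For a tolerance $\varepsilon$, independence is represented by $H_0:\nu^*>1-\varepsilon$, with complement $H_1$. The probability $\Pi(H_1)$ is estimated by the fraction of sweeps ending in $H_1$.

## 3. STARTING FROM ONE CLASS

### 3.1 Dependence at a Few Positions

Fix $s\ge2$ and a distribution $\tau$ on $\{1,\ldots,d\}^s$ that has positive one-way margins and is not their product. Throughout this section the observations are independent draws from

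$$
\pi^0(\mathbf x)=\tau(x_1,\ldots,x_s)\,d^{-(p-s)}, \tag{2}
$$

and limits are taken with

$$
p\to\infty,\qquad \frac{n}{p\log p}\to\infty,\qquad \frac{\log n}{p}\to0. \tag{3}
$$

The second simulation design of Dunson and Xing has the form (2), with $s=d=4$ and $\tau$ a mixture of two classes.

We first record that the exact test succeeds. This follows from a standard prior mass argument.

**Theorem 1.** Assume (2) and (3), and let $\varepsilon$ be smaller than the total variation distance from $\tau$ to the set of product distributions. Then $\Pi(H_1)\to1$ in probability.

### 3.2 Time to the First Rejection

The *one-class start* sets every $z_i=1$ and draws the other variables from $\Pi(\cdot\mid\mathbf z)$. Let $T_\varepsilon$ be the first sweep that ends in $H_1$. Probabilities below refer to both the data and the sampler.

**Theorem 2.** Assume (2) and (3), with $\alpha$ fixed or gamma distributed. For every slice allocation sampler with the one-class start, and all fixed $\varepsilon,\delta\in(0,1)$,

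$$
\Pr\left\{\log T_\varepsilon\ge(1-\delta)\frac{(d-1)p}{2}\log\frac{p}{\log n}\right\}\to1.
$$

Until time $T_\varepsilon$, the estimate of $\Pi(H_1)$ is exactly zero, whatever burn-in is used. Together with Theorem 1, this also shows that the chain stays at total variation distance $1-o(1)$ from the posterior over the stated period. By comparison, inspecting all $s$-way margins takes $O(np^s)$ operations.

**Theorem 3.** Assume (2) and (3), with $(\log n)^3\le p$ and $\alpha$ fixed. There is $\varepsilon_0>0$, depending only on $d$, $s$ and $\tau$, with the following property. For each $\varepsilon\in(0,\varepsilon_0]$ there is a constant $C$ such that both the original and the blocked sampler, with the one-class start, satisfy

$$
\Pr\left\{\log T_\varepsilon\le\frac{(d-1)p}{2}\log p+Cp\right\}\to1.
$$

Combining the two bounds gives the exact exponent.

**Corollary 1.** Under the conditions of Theorem 3, suppose also that $\log\log n=o(\log p)$, as holds for polynomial $n$. Then

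$$
\frac{\log T_\varepsilon}{p\log p}\to\frac{d-1}{2}\quad\text{in probability.}
$$

For nucleotides, the first rejection therefore takes $p^{\{3/2+o(1)\}p}$ sweeps. Replacing $n=p^2$ by $n=p^{100}$ leaves this exponent unchanged.

The following heuristic explains the constant. A well-chosen second class with $m$ members gains about $\kappa m$ in log posterior, for some $\kappa>0$, by fitting the dependent positions. It loses about $(D/2)\log m$, because it must estimate all the noise positions afresh. The gain dominates when $m$ is a small multiple of $n$. To get there, the class must pass through sizes of order $p$, where the net loss is about $(D/2)\log p$.

The proof of Theorem 2 must exclude shortcuts through accidentally similar subjects, through many tiny classes with a large $\alpha$, and through simultaneous reallocation in Step 4. The proof of Theorem 3 must exclude deeper traps elsewhere in $H_0$.

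## 4. STARTING FROM SEVERAL CLASSES

A natural response is to begin with more classes than are needed. The test then requires the sampler to remove the surplus classes when the variables are independent.

Fix $k\ge2$ and class sizes $n_1,\ldots,n_k$ that sum to $n$ and differ by at most one. The *$k$-class start* chooses an allocation with these sizes uniformly and independently of the data. It draws the other variables from $\Pi(\cdot\mid\mathbf z)$.

**Theorem 4.** Let the observations be independent draws from any product distribution. Suppose that $n\to\infty$ and $p\log n=o(n)$, where $p$ may be fixed. Let $\alpha$ be fixed or gamma distributed. There is $c>0$, depending only on $d$, $k$ and the specification of $\alpha$, such that the original sampler with the $k$-class start satisfies

$$
\Pr\left\{\nu^*\le\tfrac34\text{ at the end of every sweep }t\le\frac{cn^2}{p\log n}\right\}\to1.
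$$

For $\varepsilon\le1/4$, the estimated probability of dependence thus equals one throughout this period. Each sweep visits every subject. Even for a $2\times2$ table, the first visit to $H_0$ from this start therefore costs at least a constant multiple of $n^3/\log n$ operations.

## 5. DISCUSSION

A small number of true classes is enough for the posterior to detect dependence, but it does not ensure that the sampler can create those classes. Theorem 2 shows that no change confined to the weights, atoms, labels or precision gives polynomial mixing from all starting values. Such a guarantee requires a different way of changing the partition, or a different prior. Split–merge moves are one candidate. Another is a base measure that lets classes share their probabilities at most positions, since this would reduce the number of parameters a new class must learn.

The results have several limits. The matching upper bound is proved only for fixed $\alpha$, and we have no matching upper bound for Theorem 4. Theorem 2 concerns the one-class start, and a dispersed start may find the dependence much sooner. The collapsed Gibbs sampler is not a slice allocation sampler and is not covered. Finally, the statements are asymptotic and do not call into question the numerical results of Dunson and Xing at $p=20$.

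## APPENDIX A: LIKELIHOOD BOUNDS AND PROOF OF THEOREM 1

Positive constants $c,C$ may change between occurrences and never depend on $n$ or $p$. Inequalities are asserted for all sufficiently large $n$. Appendices A–C assume (2) and (3).

For $S\subseteq[n]=\{1,\ldots,n\}$, define

$$
L_\theta(S)=\prod_{i\in S}d^p\Psi_\theta(\mathbf x_i),\qquad L(S)=\int L_\theta(S)\,dP_0(\theta),\qquad A(\theta)=\prod_{j=1}^p\sum_{l=1}^d\sqrt{\theta_{jl}/d}.
$$

Note that $A(\theta)\le1$. The quantity $L(S)$ is a product over positions. A position with category counts $m_1,\ldots,m_d$, summing to $m=|S|$, contributes

$$
d^m\,\frac{(d-1)!\prod_lm_l!}{(m+d-1)!}. \tag{A.1}
$$

The largest probability of the uniform multinomial distribution with $m\ge1$ trials is at most $Cm^{-(d-1)/2}$. Hence (A.1) is always at least $cm^{-(d-1)/2}$.

Let $\xi_i$ have coordinates $\sqrt d\{1(x_{ij}=l)-1/d\}$, for $j>s$ and $l\le d$, and put $\xi_S=\sum_{i\in S}\xi_i$. If $f_{jl}$ are the relative frequencies in $S$, then

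$$
\langle\xi_i,\xi_S/m\rangle=\sum_{j>s}(df_{jx_{ij}}-1),\qquad |\xi_S/m|^2=\sum_{j>s}\sum_ld(f_{jl}-1/d)^2. \tag{A.2}
$$

**Lemma 1.** With probability tending to one, the empirical distribution of the first $s$ positions is $\tau+o(1)$, $|\xi_{[n]}|^2\le Cnp$, and every set $S$ of size $m\ge1$ satisfies

$$
|\xi_S|^2\le Cm\{p+m\log(en/m)\}\le 2Cmn.
$$

*Proof.* The first assertion is the law of large numbers. For a unit vector $a$, Hoeffding's inequality gives $\Pr(\langle a,\xi_S\rangle>t)\le e^{-t^2/(2dm)}$. The unit sphere has a $1/2$-net with at most $5^{pd}$ points, so

$$
\Pr\{|\xi_S|^2>8dm(pd\log5+y)\}\le e^{-y}.
$$

For $S=[n]$, take $y=p$. For the uniform assertion, take $y=p+2m\log(en/m)$ and sum over the at most $(en/m)^m$ sets of each size. ∎

**Lemma 2.** For every $q>0$, $\int A^q\,dP_0\le(C/q)^{D/2}$. Moreover, there are constants $C_1,\eta_0>0$ such that, on the event in Lemma 1, for all $\theta$ and all $S$ of size $m$,

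$$
L_\theta(S)\le e^{C_1(p+m\log n)}A(\theta)^{2m}, \tag{A.3}
$$

$$
L([n]\setminus S)/L([n])\le e^{C_1(p+m)}\qquad\text{if }m\le\eta_0n. \tag{A.4}
$$

*Proof.* For each position,

$$
\sum_l\sqrt{\theta_{jl}/d}=1-\tfrac12\sum_l(\sqrt{\theta_{jl}}-d^{-1/2})^2\le\exp\Big\{-\tfrac18\sum_l(\theta_{jl}-1/d)^2\Big\}.
$$

A Gaussian integral in $d-1$ dimensions proves the first assertion.

By Jensen's inequality,

$$
\sum_lf_{jl}\log(d\theta_{jl})\le2\log\sum_l\sqrt{\theta_{jl}/d}+2\sum_lf_{jl}\log(df_{jl}).
$$

The last sum is at most $\log d$, and also at most $\sum_ld(f_{jl}-1/d)^2$. Therefore

$$
\log L_\theta(S)\le2m\log A(\theta)+2ms\log d+2|\xi_S|^2/m,
$$

which gives (A.3).

By Lemma 1, all one-way frequencies in $[n]$ are bounded away from zero. For small $\eta_0$, the same is true of the frequencies $\theta'$ in $[n]\setminus S$. By Stirling's formula in (A.1), for either of these sets, $L$ equals $e^{O(p)}n^{-D/2}\max_\theta L_\theta$. Evaluating the full-sample likelihood at $\theta'$ gives

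$$
L([n]\setminus S)/L([n])\le e^{Cp}/L_{\theta'}(S).
$$

Put $v=(\xi_{[n]}-\xi_S)/(n-m)$. We have $\log y\ge(y-1)-C(y-1)^2$ for $y$ bounded away from zero, so (A.2) gives

$$
-\log L_{\theta'}(S)\le Cm+|\langle\xi_S,v\rangle|+Cm|v|^2.
$$

Lemma 1 yields $|v|\le C$ and $|\langle\xi_S,v\rangle|\le C(\sqrt{mp}+m)$. This proves (A.4). ∎

*Proof of Theorem 1.* Under $H_0$, the margin of the mixture $\pi=\sum_h\nu_h\Psi_{\psi_h}$ on the first $s$ positions is within $\varepsilon$ of a product distribution. It is therefore at distance at least some $\rho>0$ from $\tau$. Let $F$ be the event that the empirical margin is within $\rho/2$ of $\tau$. Its probability tends to one under $\pi^0$, and is at most $Ce^{-c_0n}$ under every $\pi$ arising from $H_0$. By Fubini's theorem and Markov's inequality, the prior integral of $\prod_i\pi(\mathbf x_i)/\pi^0(\mathbf x_i)$ over $H_0$ is at most $e^{-c_0n/2}$ with probability tending to one.

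Fix $\delta>0$ and list the cells of $\tau$ as $\mathbf c_1,\ldots,\mathbf c_{d^s}$. For each $h\le d^s$, require that

- $\nu_h\ge e^{-\delta}\tau(\mathbf c_h)$;
- the first $s$ positions of atom $h$ give probability at least $e^{-\delta}$ to $\mathbf c_h$;
- all entries of that atom at the other positions are at least $e^{-\delta/p}/d$.

The first two conditions have a positive prior probability that does not depend on $p$. The third has probability $(1-e^{-\delta/p})^{d-1}$ per position and atom. The event thus has probability at least $e^{-Cp\log p}$, and on it $\pi\ge e^{-3\delta}\pi^0$. The integral of the likelihood ratio over the whole prior is consequently at least $e^{-3\delta n-Cp\log p}$. Taking $\delta<c_0/6$ completes the proof. ∎

## APPENDIX B: PROOF OF THEOREM 2

Work on the event in Lemma 1, and put $\Lambda=(D/2)\log(p/\log n)$. By (3), $p=o(\Lambda)$ and $\Lambda=o(n)$. Fix a small $\gamma>0$ and let $m_*=\gamma\Lambda$. In this appendix, constants written $C$ do not depend on $\gamma$ or on the constants $w,\eta$ chosen below.

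### B.1 The Total Weight of Possible Small Classes

Call an atom *central* if $A(\theta)\ge n^{-(C_1+1)}$, and *remote* otherwise. Markov's inequality and Lemma 2 with $q=p/\log n$ give

$$
P_0(\text{central})\le e^{-\Lambda+Cp}. \tag{B.1}
$$

Split the integral defining $L(S)$ as $L^{\rm cen}(S)+L^{\rm rem}(S)$. By Lemma 2,

$$
L^{\rm rem}(S)\le e^{C_1p}n^{-m}(C/m)^{D/2}\le n^{-m}\qquad\text{for }m=|S|\ge m_0, \tag{B.2}
$$

where $m_0$ is a constant. Let $B=2e^{C_1}$ and define

$$
w_{\rm rem}=\sum_{S\ne\emptyset}(|S|-1)!\Big(\frac{Be^{1/\gamma}}n\Big)^{|S|}L^{\rm rem}(S),
$$

$$
w_{\rm cen}=\sum_{1\le|S|\le m_*}(|S|-1)!\Big(\frac Bn\Big)^{|S|}L^{\rm cen}(S).
$$

Since $\pi^0\le d^{s-p}$, the unconditional expectation of $L_\theta(S)$ is at most $d^{s|S|}$. The terms of $w_{\rm rem}$ with $|S|<m_0$ therefore have bounded total expectation. The other terms sum to at most one, by (B.2). We can thus choose a constant $w\ge1$ so that $w_{\rm rem}+1\le w$ with probability as close to one as desired.

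Similarly, (B.1) and Markov's inequality show that, for small $\gamma$ and with probability tending to one,

$$
w_{\rm cen}\le e^{-\Lambda+Cp+Cm_*}\le1. \tag{B.3}
$$

We now fix data satisfying these bounds.

### B.2 The Precision

Let $E_1$ denote expectation over $\alpha$ given that the partition has one block. We claim that, for a small enough constant $\eta\le\min(\eta_0,\varepsilon,1/4)$,

$$
\sum_{K\le\eta n}\frac{w^K}{K!}E_1(\alpha^K)\le e^{p},\qquad
\sum_{K\le m_*}\frac{w^K}{K!}E_1\{\alpha^K1(\alpha>\eta n/20)\}\le e^{-cn}. \tag{B.4}
$$

This is immediate for fixed $\alpha$. In the gamma case, the conditional density is proportional to the prior density times $r_n(\alpha)=\prod_{i=1}^{n-1}(1+\alpha/i)^{-1}$. Restricting to $\alpha\le1/n$ shows that the normalizing constant is at least $cn^{-a_\alpha}$.

For $\alpha\le e^{-w}n/2$,

$$
r_n(\alpha)\le\exp\Big(-\alpha\log\frac{n+\alpha}{1+\alpha}\Big)\le e^{-w\alpha}.
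$$

This range contributes at most $Cn^{a_\alpha}$ to the first sum. For the remaining range, enlarge $w$ if necessary so that $w\ge b_\alpha$, and use $r_n\le1$ together with

$$
\sum_{K\le M}\frac{(w\alpha)^K}{K!}\le(2w/b_\alpha)^Me^{b_\alpha\alpha/2}.
$$

The prior integral of $e^{b_\alpha\alpha/2}$ over $\alpha>y$ is at most $Ce^{-b_\alpha y/4}$. Taking $M=\eta n$ with $\eta$ small proves the first bound. Taking $M=m_*=o(n)$ proves the second.

### B.3 The Bottleneck

Write $m(\mathbf z)=n-\max_hn_h$. When $m(\mathbf z)<n/2$, call the largest class *main* and the other occupied classes *minor*. Denote the main weight by $\nu_{\rm main}$. Define

- $\mathcal B_1$: $m(\mathbf z)\le m_*$, and some minor class has a central atom.
- $\mathcal B_2$: $m_*<m(\mathbf z)\le\eta n$, and all minor classes have remote atoms.
- $\mathcal B_3$: $m(\mathbf z)\le m_*$, and some empty class with $\nu_h>\min_iu_i$ has a central atom.
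- $\mathcal B_4$: $m(\mathbf z)\le m_*$, and either $1-\nu_{\rm main}\ge\eta/4$, or more than $\eta n/2$ members of the main class have $u_i<1-\nu_{\rm main}$.

Let $\Pi_1$ be the posterior probability of the one-block partition. Consider a partition with main class $S_0$ and minor classes $S_1,\ldots,S_K$ of total size $m\le\eta n$. By the Ewens formula and (A.4), its posterior probability divided by $\Pi_1$ is

$$
\begin{aligned}
&E_1(\alpha^K)\,\frac{(n-m-1)!}{(n-1)!}\,\frac{L(S_0)}{L([n])}\prod_{h=1}^K(|S_h|-1)!\,L(S_h)\\
&\qquad\le e^{C_1p}E_1(\alpha^K)\prod_{h=1}^K(|S_h|-1)!\Big(\frac Bn\Big)^{|S_h|}L(S_h).
\end{aligned} \tag{B.5}
$$

Restrictions on $\alpha$ or on the minor atoms restrict the corresponding integrals.

Sum (B.5) over unordered collections of minor classes, dropping the requirement that they be disjoint. For $\mathcal B_1$, use

$$
(w_{\rm rem}+w_{\rm cen})^K-w_{\rm rem}^K\le w_{\rm cen}w^K.
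$$

For $\mathcal B_2$, use $1\le e^{-\Lambda}e^{m/\gamma}$. Then (B.3) and (B.4) give

$$
\Pi(\mathcal B_1\cup\mathcal B_2)\le e^{-\Lambda+Cp+Cm_*}\,\Pi_1. \tag{B.6}
$$

For $\mathcal G=\{m(\mathbf z)\le m_*\}\setminus\mathcal B_1$, the same summation gives

$$
\Pi(\mathcal G)\le e^{Cp}\Pi_1,\qquad \Pi(\mathcal G,\ \alpha>\eta n/20)\le e^{-cn}\Pi_1. \tag{B.7}
$$

Next condition on a partition, occupied atoms and precision in $\mathcal G\cap\{\alpha\le\eta n/20\}$. We use the following standard description of the Dirichlet process posterior (Pitman 1996). The occupied weights and the total empty weight are Dirichlet, with parameters the class sizes and $\alpha$. Independently, the normalized empty weights $\nu'_h$, regarded as an unordered collection, have the prior law of the weights. The empty atoms are independent draws from $P_0$.

Beta integrals give $E(u_i^{-1/2})=2E(\nu_{z_i}^{-1/2})\le C\sqrt n$ and $E\sum_h\sqrt{\nu'_h}\le C\sqrt n$. The number of empty classes with $\nu_h>\min_i u_i$ is at most $\sum_iu_i^{-1/2}\sum_h\sqrt{\nu'_h}$, so its mean is at most $Cn^2$. The conditional probability of $\mathcal B_3$ is therefore at most $Cn^2P_0(\text{central})$.

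Also, $1-\nu_{\rm main}$ is $\text{beta}(m+\alpha,n-m)$, with mean at most $\eta/10$. It exceeds $\eta/4$ with probability at most $e^{-cn}$. When it does not, the main members independently satisfy $u_i<1-\nu_{\rm main}$ with probability at most $\eta/3$. Hence $\mathcal B_4$ has conditional probability at most $e^{-cn}$.

Writing $\mathcal B$ for the union of the four events, we obtain from (B.1), (B.6) and (B.7) that

$$
\Pi(\mathcal B)\le e^{-\{1-C\gamma-o(1)\}\Lambda}\,\Pi_1. \tag{B.8}
$$

### B.4 Conclusion

Given one block and $\alpha$, the block has label 1 with probability $n/(n+\alpha)$. Conditioning on one block makes $\alpha$ stochastically smaller, so $\Pi(\mathbf z\equiv1)\ge\Pi_1/4$. The initial law is thus at most $4\Pi/\Pi_1$. Every $\Pi$-invariant transition preserves this inequality.

Suppose that just before Step 4 the state has $m(\mathbf z)\le m_*$ and is outside $\mathcal B$. At most $\eta n/2$ subjects can leave the main class, and every other class available to any subject has a remote atom. After Step 4, either $m(\mathbf z)\le m_*$ again or the state is in $\mathcal B_2$. The other transitions do not change $m(\mathbf z)$. Finally, a state outside $\mathcal B_4$ with $m(\mathbf z)\le m_*$ lies in $H_0$.

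It follows that $T_\varepsilon\le t$ requires a visit to $\mathcal B$ just before Step 4, just after it, or at the end of one of the first $t$ sweeps. Therefore

$$
\Pr(T_\varepsilon\le t\mid\mathbf X)\le12\,t\,\Pi(\mathcal B)/\Pi_1.
$$

Take $t=e^{(1-\delta)\Lambda}$ and choose $\gamma$ with $C\gamma<\delta$ in (B.8). The excluded data have arbitrarily small probability, so the theorem follows. ∎

## APPENDIX C: PROOF OF THEOREM 3

Fix data in the event of Lemma 1. Norms are in $L^2(\Pi)$, and $\Pi(\mathbf z)$ denotes the marginal probability of an allocation. A conditional draw acts on densities as an orthogonal projection. Write $P_4$ for the projection of Step 4, which is conditional expectation given $\omega=(\mathbf u,\mathbf V,\boldsymbol\psi)$. Since $(\log n)^3\le p$, factors of size $n^{C(\log n)^2}$ can be absorbed into $e^{Cp}$.

### C.1 Moving One Subject

Call $(\mathbf z,\mathbf z')$ an *edge* if $\mathbf z'$ is obtained by moving one subject from a class $h_0$ of size greater than $3n/4$ to a label $h_1>h_0$, with all labels strictly between them occupied.

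**Lemma 3.** For every square integrable function $g$ of the allocation,

$$
\sum_{\rm edges}\min\{\Pi(\mathbf z),\Pi(\mathbf z')\}\{g(\mathbf z)-g(\mathbf z')\}^2\le e^{Cp}\|g-P_4g\|^2.
$$

*Proof.* We first bound the Hellinger affinity between the laws of $\omega$ given $\mathbf z$ and given $\mathbf z'$. Under both laws, the atoms are independent of $(\mathbf u,\mathbf V)$.

Adding one count to a Dirichlet distribution gives affinity $E\sqrt Y/\sqrt{EY}$, where $Y$ is the corresponding coordinate. All parameters are at least one, so $EY^2\le2(EY)^2$. Hölder's inequality then bounds the affinity below by $2^{-1/2}$. The move changes $2p$ Dirichlet distributions, so the atoms contribute at least $2^{-p}$.

Let $i$ be the subject moved, and let $E'$ denote expectation over $\mathbf V$ given only the other $n-1$ labels. The affinity for $(\mathbf u,\mathbf V)$ is

$$
\frac{E'\min(\nu_{h_0},\nu_{h_1})}{(E'\nu_{h_0}\,E'\nu_{h_1})^{1/2}}
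\ge E'\{V_{h_0}(1-V_{h_0})\}\;E'(V_{h_1})\prod_{h_0<l<h_1}E'(1-V_l).
$$

Here the common factor $\prod_{l<h_0}E'(1-V_l)$ has canceled. The first two factors on the right are at least $cn^{-2}$ and $cn^{-1}$. With counts that exclude $i$, the last product is

$$
\prod_{h_0<l<h_1}\frac{\alpha+n_{>l}}{\alpha+n_{\ge l}}\Big(1+\frac1{\alpha+n_{\ge l}}\Big)^{-1}\ge\frac{\alpha}{(\alpha+n)(n+1)},
$$

because these $n_{\ge l}$ are distinct positive integers. The total affinity is thus at least $e^{-Cp}$.

The integral of the minimum of two probability densities is at least half their squared affinity. Consequently

$$
\int\min\{\Pi(\mathbf z,d\omega),\Pi(\mathbf z',d\omega)\}\ge e^{-Cp}\min\{\Pi(\mathbf z),\Pi(\mathbf z')\}.
$$

For any discrete distribution $(q_h)$, we have $\min(q_h,q_{h'})(g_h-g_{h'})^2\le2\operatorname{Var}_q(g)$. Apply this to the law of $z_i$ given $(\mathbf z_{-i},\omega)$, and integrate. Given $i$ and $\mathbf z_{-i}$, the label $h_0$ is determined and there are at most $n$ choices of $h_1$. Summing over $i$ and using

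$$
E\operatorname{Var}(g\mid\mathbf z_{-i},\omega)\le E\operatorname{Var}(g\mid\omega)=\|g-P_4g\|^2
$$

proves the lemma. ∎

### C.2 Growing a Second Class

Let $\mathcal A=\{\mathbf z:\max_hn_h>(1-4\varepsilon)n\}$.

**Lemma 4.** If $\varepsilon$ is small enough, depending only on $d,s,\tau$, then every square integrable function $g$ of the allocation satisfies

$$
\|g\|^2\le p^{D/2}e^{Cp}\big(\|g-P_4g\|^2+\|g1_{\mathcal A^c}\|^2\big).
$$

*Proof.* We construct a random path from each $\mathbf z\in\mathcal A$ to $\mathcal A^c$. Let $\bar\tau$ be the product of the margins of $\tau$. Choose a cell $\mathbf c$ with $\tau(\mathbf c)>\bar\tau(\mathbf c)$, and define $\kappa>0$ by $e^{3\kappa}=\tau(\mathbf c)/\bar\tau(\mathbf c)$. Constants multiplying $\varepsilon$ below depend only on $d,s,\tau$.

Let $S_0$ be the main class of $\mathbf z$, with label $h_0$ and size $N$. Put $v=\xi_{S_0}/N$. Lemma 1, applied to $[n]$ and to $[n]\setminus S_0$, gives $|v|^2\le C\varepsilon$. The set $J=\{i:\langle\xi_i,v\rangle>\kappa/2\}$ satisfies

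$$
\kappa|J|/2\le|\xi_J|\,|v|\le C(|J|n\varepsilon)^{1/2},
$$

so $|J|\le C\varepsilon n$. Let $I$ consist of the members of $S_0\setminus J$ whose first $s$ responses equal $\mathbf c$. Then $|I|\ge\{\tau(\mathbf c)-C\varepsilon\}n$.

Put $m_1=(\log n)^2$. Let $h_1$ be the first label after $h_0$ whose class $S_1$, possibly empty, has at most $m_1$ members. Move $M=\lceil4\varepsilon n\rceil$ members of $I$ from $h_0$ to $h_1$, one at a time, sampling uniformly without replacement. For small $\varepsilon$, every move is an edge and the final allocation is outside $\mathcal A$.

Write $\mathbf z^S$ for the allocation after a set $S$ of size $m\ge1$ has moved. We bound the three factors in $\Pi(\mathbf z^S)/\Pi(\mathbf z)$.

*The prior.* For $h_0<h<h_1$, we have $n_{\ge h}\ge(h_1-h)m_1$. By (1), the prior ratio is at least

$$
\frac{m!}{n^m}\,\frac\alpha{\alpha+n}\exp\{-m(1+\log n)/m_1\}. \tag{C.1}
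$$

*The main class.* The ratio $L(S_0\setminus S)/L(S_0)$ is the mean of $1/L_\theta(S)$ under the posterior of the main atom. Let $\bar\theta$ be the mean of that posterior. The function $1/L_\theta(S)$ is convex in $\theta$, so the ratio is at least $1/L_{\bar\theta}(S)$. Each entry of $\bar\theta$ exceeds the corresponding frequency in $S_0$ by at most $1/N$. For $i\in I$, (A.2) therefore gives

$$
d^p\Psi_{\bar\theta}(\mathbf x_i)\le d^s\bar\tau(\mathbf c)\exp\{C\varepsilon+\langle\xi_i,v\rangle+pd/N\}\le d^s\bar\tau(\mathbf c)e^\kappa
$$

when $\varepsilon$ is small. Thus

$$
L(S_0\setminus S)/L(S_0)\ge\{d^s\bar\tau(\mathbf c)e^\kappa\}^{-m}. \tag{C.2}
$$

*The growing class.* By (A.3), $L(S_1)\le e^{Cp}$. In $S_1\cup S$, each of the first $s$ positions has at least $m$ equal responses, so it contributes at least $d^m(2n)^{-(m_1+d)}$ in (A.1). Each other position contributes at least $c(m+m_1)^{-(d-1)/2}$. Hence

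$$
L(S_1\cup S)/L(S_1)\ge d^{sm}e^{-Cp}(m+m_1)^{-D/2}. \tag{C.3}
$$

The path passes through $\mathbf z^S$ with probability $\binom{|I|}m^{-1}\le m!/(|I|-M)^m$. For small $\varepsilon$, we have $|I|-M\ge n\tau(\mathbf c)e^{-\kappa/2}$. Combining (C.1)–(C.3),

$$
\frac{\Pi(\mathbf z)\Pr(\text{the path visits }\mathbf z^S)}{\Pi(\mathbf z^S)}\le e^{Cp}e^{-\kappa m}(m+m_1)^{D/2}\le p^{D/2}e^{C'p}. \tag{C.4}
$$

The last inequality follows by maximizing over $m$. The final bound also holds for $m=0$.

An allocation on a path determines the source $\mathbf z$ once $h_1$ and $S_1$ are specified. It therefore has at most $n(n+1)^{m_1}\le e^{Cp}$ possible sources. Weight each source by $\Pi(\mathbf z)$. Applying (C.4) at both ends of an edge, the total weight of paths using that edge is at most $p^{D/2}e^{Cp}$ times the smaller posterior probability of its ends. Likewise, the total weight ending at an allocation is at most $p^{D/2}e^{Cp}$ times its posterior probability.

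Along each path, the Cauchy–Schwarz inequality gives

$$
g(\mathbf z)^2\le(M+1)\Big\{g(\text{end})^2+\sum_{\text{edges of the path}}(\text{increment of }g)^2\Big\}.
$$

Average over paths, sum over sources with weights $\Pi(\mathbf z)$, and apply Lemma 3. ∎

### C.3 Updating the Continuous Variables

**Lemma 5.** Let $G=\text{beta}(1,\alpha)$, and let $a,b\ge0$ be integers with $a+b\le n$. Put

$$
\phi(v)=v^a(1-v)^b,\qquad \phi(v,v')=\min(v,v')^a\{1-\max(v,v')\}^b.
$$

Then, for $f\in L^2(\phi\,dG)$,

$$
\inf_y\int(f-y)^2\phi\,dG\le n^C\iint\{f(v)-f(v')\}^2\phi(v,v')\,dG(v)\,dG(v').
$$

*Proof.* The case $N=a+b=0$ is immediate. Otherwise divide $(0,1)$ into $4N$ equal cells. Each has $G$-mass at least $n^{-C}$. The mode $v_0=a/N$ of $\phi$ is an endpoint of some cell $J$.

If $v\le v_0$ and $v\le v'\le v+1/(2N)$, then $1-v\ge b/N$, and Bernoulli's inequality gives $\phi(v,v')\ge\phi(v)/2$. The symmetric statement holds for leftward moves from $v\ge v_0$. In particular, $\phi\ge\phi(v_0)/2$ on $J$, and $\phi(v,v')\ge\phi(v_0)/4$ on $J\times J$.

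From $v\notin J$, move one cell at a time until $J$ is reached, drawing each new point from $G$ restricted to its cell. From $v\in J$, make one such draw in $J$. By unimodality, every step $(y,y')$ satisfies $\phi(y,y')\ge\phi(v)/4$. There are at most $4N$ steps, and the law of the endpoint does not depend on $v$. When $v\sim G$, the law of each step has density at most $n^C$ with respect to $G\otimes G$.

Apply the Cauchy–Schwarz inequality to $f(v)-f(\text{endpoint})$, multiply by $\phi(v)$, and integrate. ∎

Let $R$ be the operator on densities for the updates preceding Step 4.

**Lemma 6.** If $f\in L^2(\Pi)$ vanishes on $\{k^*>n^3\}$ and $g=E(f\mid\mathbf z)$, then

$$
\|f-g\|^2\le n^C(\|f\|^2-\|Rf\|^2).
$$

*Proof.* For the blocked sampler, $Rf=g$ and the claim is immediate. For the original sampler, work conditionally on $\mathbf z$. Then $R$ is a product of $r=k^*+3$ orthogonal projections $Q_1,\ldots,Q_r$, applied in this order. They update $\mathbf u$, then $\boldsymbol\psi$, then each of $V_1,\ldots,V_{k^*}$, and finally the remaining sticks. We use a standard comparison for products of projections; see Gaitonde and Mossel (2024) for related results.

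Put $f_0=f$ and $f_j=Q_jf_{j-1}$. Then

$$
\Delta:=\|f\|^2-\|Rf\|^2=\sum_j\|f_j-f_{j-1}\|^2.
$$

We have $f_2=E(f\mid\mathbf z,\mathbf V)$ and $\|f-f_2\|^2\le2\Delta$. For $j>2$, the function $f_j$ lies in the range of $Q_j$, so

$$
\|f_2-Q_jf_2\|^2\le\|f_2-f_j\|^2\le r\Delta.
$$

The sticks are independent given $\mathbf z$. The Efron–Stein inequality gives

$$
\|f_2-g\|^2\le\sum_{h\le k^*}E\operatorname{Var}(f_2\mid\mathbf z,\mathbf V_{-h})+\|f_2-Q_rf_2\|^2.
$$

Given $\mathbf z$ and $\mathbf V_{-h}$, the law of $V_h$ is proportional to $\phi\,dG$, with $a=n_h$ and $b=n_{>h}$. Its update has $G$-density at least one on the permitted interval. Given $V_h=v$, a point $v'$ belongs to that interval with probability $\phi(v,v')/\phi(v)$, after averaging over $\mathbf u$. Since $\|f_2-Q_{h+2}f_2\|^2$ is half the mean squared change of $f_2$ in this update, Lemma 5 yields

$$
E\operatorname{Var}(f_2\mid\mathbf z,\mathbf V_{-h})\le n^C\|f_2-Q_{h+2}f_2\|^2.
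$$

Combine these inequalities, use $r\le n^3+3$, and average over $\mathbf z$. ∎

### C.4 Conclusion

Let $\mathcal H=H_0\cap\{k^*\le n^3\}$, and suppose that $f\in L^2(\Pi)$ vanishes outside $\mathcal H$. Put $g=E(f\mid\mathbf z)$ and

$$
\Delta=\|f\|^2-\|P_4Rf\|^2=(\|f\|^2-\|Rf\|^2)+\|Rf-P_4Rf\|^2.
$$

Lemma 6 gives $\|f-g\|^2\le n^C\Delta$. As $Rg=g$ and $R$ is a contraction,

$$
\|g-P_4g\|\le\|Rf-P_4Rf\|+\|Rf-g\|\le n^C\sqrt\Delta. \tag{C.5}
$$

Multiplying beta means and telescoping shows that $E(\nu_h\mid\mathbf z)\le(n_h+1)/n$. Applying this bound after adding one subject to class $h$ gives

$$
E(\nu_h^2\mid\mathbf z)\le E(\nu_h\mid\mathbf z)(n_h+2)/n.
$$

For $\mathbf z\notin\mathcal A$, it follows that $E(\sum_h\nu_h^2\mid\mathbf z)\le1-3\varepsilon$. Hence

$$
\Pi(H_0\mid\mathbf z)\le\frac{1-3\varepsilon}{1-2\varepsilon}\le1-\varepsilon.
$$

For such $\mathbf z$, the Cauchy–Schwarz inequality gives $g(\mathbf z)^2\le(1-\varepsilon)E(f^2\mid\mathbf z)$. Therefore

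$$
\|g1_{\mathcal A^c}\|^2\le\varepsilon^{-1}\|f-g\|^2. \tag{C.6}
$$

Lemma 4, (C.5) and (C.6) now imply $\|f\|^2\le W\Delta$, where $W=p^{D/2}e^{Cp}$. Each sweep thus contracts the squared norm of a function supported on $\mathcal H$ by a factor of at most $1-1/W$.

By (1) and (A.1), the joint model probability of $\mathbf X$ and $\mathbf z\equiv1$ is at least $e^{-Cnp}$. The initial density is therefore at most $e^{Cnp}$. Kill the chain when a sweep ends outside $\mathcal H$. The probability of surviving $t$ sweeps is at most the norm of the surviving density, and so at most

$$
e^{Cnp}(1-1/W)^{(t-1)/2}.
$$

This tends to zero for $t=\lceil n^3W\rceil$.

It remains to exclude killing through $k^*>n^3$. That event has prior probability at most $n\{\alpha/(1+\alpha)\}^{n^3}$, and the likelihood is at most one. By invariance, its probability at any of the first $t$ sweeps is at most

$$
t\,e^{Cnp}\,n\{\alpha/(1+\alpha)\}^{n^3}\to0.
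$$

Hence $T_\varepsilon\le\lceil n^3W\rceil$ with probability tending to one. ∎

## APPENDIX D: PROOF OF THEOREM 4

### D.1 Reduction to a Stationary Chain

Let $\mathbb P$ be the law of the data and trajectory in the theorem. Let $\mathbb P^*$ be the law obtained by drawing the data and initial state jointly from the Bayesian model. The two laws agree conditionally on $\mathbf X$ and the initial allocation.

By (1), the prior probability of the prescribed class sizes is at least $n^{-C}$, and all allocations with those sizes are equally likely. A multinomial probability is at most one, so (A.1) gives $L(S)\ge(n+d)^{-D}L_\theta(S)$ for every $S$ and $\theta$. Applying this to each of the $k$ classes, with $\theta$ the true product distribution, shows that

$$
\mathbb P\le e^{C_0p\log n}\,\mathbb P^*. \tag{D.1}
$$

Under $\mathbb P^*$, the data and state have the joint law of the model after every update.

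Consider the $k$ weights $\mathbf w=(\nu_1,\ldots,\nu_{k-1},\sum_{h\ge k}\nu_h)$ and the corresponding $k$ groups of subjects. These weights all equal $1/k$ when $V_h=v_h:=1/(k-h+1)$ for $h<k$. Choose $\delta>0$ so that $\max_{h<k}|V_h-v_h|\le3\delta$ places every entry of $\mathbf w$ in $[1/(2k),3/4]$. Call such $\mathbf V$ *balanced*. Call $\mathbf z$ *full* if each group has at least $n/(4k)$ members.

Under the model, the labels are independent draws from the weights. Hoeffding's inequality therefore shows that, outside an event of $\mathbb P^*$-probability at most $C(t+1)e^{-cn}$, both of the following hold.

- If the initial allocation has the prescribed sizes, then initially $\max_{h<k}|V_h-v_h|\le\delta$.
- In each of the first $t$ sweeps, if $\mathbf V$ is balanced after Step 3, then $\mathbf z$ is full after Step 4.

While $\mathbf z$ is full, $k^*\ge k$, so $V_1,\ldots,V_{k-1}$ change only in their individual updates in Step 3.

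### D.2 Forward and Backward Martingales

Fix $h<k$. In sweep $r$, let $Y_r^-$ and $Y_r^+$ be the values of $V_h$ just before and just after its individual update. Let $\mu_r$ be the mean of its full conditional, and $\ell_r$ the length of the permitted interval. Set all four quantities to zero if the current allocation is not full. Then

$$
Y_r^+-Y_r^-=(Y_r^+-\mu_r)-(Y_r^--\mu_r). \tag{D.2}
$$

Given the trajectory up to this update, $Y_r^+$ follows the full conditional. Under $\mathbb P^*$, stationarity and the Markov property show that $Y_r^-$ follows the same full conditional given the trajectory after the update. The quantities $\mu_r$ and $\ell_r$ depend only on variables that the update leaves unchanged.

Put $\chi(y)=\min(y^2,y)$. A centered variable supported on an interval of length $\ell$ has moment generating function at most $e^{\chi(\lambda\ell)}$ at $\pm\lambda$, for $\lambda>0$. Conditioning forward in time for $Y^+$ and backward for $Y^-$ gives, for every $t'$ and either superscript,

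$$
\mathbb E^*\exp\Big\{\sigma\lambda\sum_{r\le t'}(Y_r^\pm-\mu_r)-\sum_{r\le t'}\chi(\lambda\ell_r)\Big\}\le1,\qquad\sigma\in\{-1,1\}. \tag{D.3}
$$

We next bound the interval lengths. Let $F_r$ be the event that sweep $r$ begins with $\mathbf V$ balanced and $\mathbf z$ full. On $F_r$, compute $1-\max_iu_i/\nu_{z_i}$ within each group after Step 1, and let $\zeta$ be the largest of these $k$ gaps. Given the past,

$$
\mathbb P^*(\zeta>y)\le ke^{-ny/(4k)}.
$$

Any choice of $V_1,\ldots,V_{k-1}$ compatible with $\mathbf u$, with the later sticks unchanged, has weights $\mathbf w'\ge(1-\zeta)\mathbf w$ coordinatewise. Both vectors sum to one, so $\|\mathbf w'-\mathbf w\|_1\le2\zeta$. Since $V_h=w_h/(w_h+\cdots+w_k)$ and $w_k\ge1/(2k)$, we obtain $\ell_r\le C\zeta$.

Using $e^{\chi(y)}\le1+y^2e^y$ and conditioning successively on the beginning of each sweep, we find that for $\lambda=o(n)$,

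$$
\mathbb E^*\exp\Big\{\sum_{r\le t}\chi(\lambda\ell_r)1_{F_r}\Big\}\le e^{C_2t\lambda^2/n^2}. \tag{D.4}
$$

### D.3 Conclusion

Take $\lambda=C_3p\log n$ and $t=\lfloor\delta n^2/(4C_2\lambda)\rfloor$. By (D.4), the sum in its exponent exceeds $\lambda\delta/2$ with probability at most $e^{-\lambda\delta/4}$. Exclude this event for each $h<k$, together with the exceptional event in Section D.1.

Suppose that the initial allocation has the prescribed sizes, and that balance first fails in sweep $t'\le t$. The failure occurs in Step 3, and $F_1,\ldots,F_{t'}$ all hold. Some $V_h$ with $h<k$ has moved by more than $2\delta$ from its initial value. By (D.2), one of the two sums $\sum_{r\le t'}(Y_r^\pm-\mu_r)$ exceeds $\delta$ in absolute value, while $\sum_{r\le t'}\chi(\lambda\ell_r)\le\lambda\delta/2$. For each $h$ and $t'$, (D.3) bounds the probability of this by $4e^{-\lambda\delta/2}$.

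A union bound and (D.1) show that the $\mathbb P$-probability of losing balance within $t$ sweeps is at most

$$
Cn^2e^{C_0p\log n}\big(e^{-\lambda\delta/4}+e^{-cn}\big).
$$

This tends to zero when $C_3$ is large, because $p\log n=o(n)$. Balance implies $\nu^*\le3/4$, which proves the theorem. ∎
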